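\documentclass{amsart}

\usepackage{amssymb}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{open}{Open Problems}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cclass}[1]{\ensuremath{\mathrm{#1}}}

\title{The weak 2-coloring game is PSPACE-complete on uncolored graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the impartial game \textsc{Weak $k$-coloring}, two players take turns painting vertices of a graph, and adjacent vertices may share a color only if each has a neighbor of another color. Beaulieu, Burke and Duch\^ene asked whether the two-color game is polynomial on all graphs, and whether more colors make the game straightforward. We answer both questions. With two colors, finding the winner is \cclass{PSPACE}-complete, even on uncolored graphs of radius two. With three or more colors, the first player wins on an uncolored graph exactly when its order is odd, although partially colored positions remain \cclass{PSPACE}-complete. We also solve the two-color game on uncolored twin-free and vertex-transitive graphs, and show that the second player wins \textsc{$d$-distance 2-coloring} on every uncolored cycle.
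\end{abstract}

\maketitle

\section{Introduction and Background}

This paper is about the impartial game derived from weak colorings. A coloring of a graph is \emph{weak} if every non-isolated vertex has a neighbor of a different color \cite{NS}. Beaulieu, Burke and Duch\^ene \cite{BBD} turned this scheme, among others, into a game.

\begin{definition}
A position of \textsc{Weak $k$-coloring}, $k\geq 2$, is a finite simple graph in which some vertices are painted with colors from $\{1,\ldots,k\}$. Whenever two adjacent vertices have the same color, each of them must also have a neighbor painted with a different color. A move paints one uncolored vertex so that this constraint still holds, and a player who has no move loses. A \emph{starting position} is one with no painted vertex.
\end{definition}

The ruleset is stated in \cite{BBD} for $k=2$; for larger $k$ we read ``opposite color'' as ``different color''. That paper solves the two-color game on paths and cycles. Since every graph has a weak 2-coloring, its authors expected this game to be easier than their other rulesets. They asked whether it is polynomial on every graph, and whether it becomes straightforward with more than two colors. Our main result is that the two-color game is hard before any move has been made.

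\begin{theorem}
\label{main}
Determining whether the first player wins a starting position of \textsc{Weak 2-coloring} is \cclass{PSPACE}-complete, even on connected graphs of radius two.
\end{theorem}

In section \ref{paritySection}, we show that small changes remove this hardness. The winner of a starting position is given by the parity of the order if there is a third color, or if the graph is connected of even order, or has radius one, or has no twins. In section \ref{hardSection}, we prove Theorem \ref{main}. In section \ref{partialSection}, we show that partially colored positions are hard for every $k\geq2$. Section \ref{distanceSection} settles one more case left open in \cite{BBD}, that of \textsc{2-distance 2-coloring} on odd cycles.

The remainder of this section recalls the game theory that we use and the closest earlier results.

\subsection{Impartial Game Basics}

We refer to \cite{Win} for background. A position is in $\N$ if the player about to move can force a win, and in $\PP$ otherwise. Its \emph{Grundy value} $\G$ is the least nonnegative integer that is not the value of one of its options. A position is in $\PP$ exactly when its value is $0$, and the value of a position on a disconnected graph is the nim-sum $\oplus$ of the values of its components. We write $N(\cdot)$ and $N[\cdot]$ for open and closed neighborhoods. Two distinct vertices $u$ and $v$ are \emph{twins} if $N(u)=N(v)$.

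We use two games for which Schaefer \cite{Schae} proved that finding the winner is \cclass{PSPACE}-complete. In \textsc{Node-Kayles}, a move replaces a graph $\Gamma$ by $\Gamma-N[v]$ for some vertex $v$, and a player facing the empty graph loses. In \textsc{Pos CNF}, the players alternately choose previously unchosen variables of a CNF formula without negations, and the first player wins if he ends with a variable of every clause. Our own games last at most as many moves as there are vertices, so they are in \cclass{PSPACE} and only hardness needs proof.

The hardness proofs of \cite{BBD} for proper and 2-distance colorings with several colors use vertices painted in advance. So does the recent proof for the Maker--Breaker majority coloring game \cite{CNS}, another game based on colorings that always exist with two colors. For Bodlaender's Maker--Breaker proper coloring game \cite{Bod}, hardness on uncolored graphs was proved by Costa, Pessoa, Sampaio and Soares \cite{CPSS}, with the number of colors part of the input. Further reductions for placement games appear in \cite{BH,BHHH}. We know of no published result on \textsc{Weak $k$-coloring} beyond paths and cycles.

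\section{Weak $k$-colorings}
\label{paritySection}

\begin{definition}
A vertex with no painted neighbor is \emph{lonely} if it is painted, and \emph{fresh} if it is uncolored.
\end{definition}

The constraint of the game says that each painted vertex either is lonely or has a neighbor of another color. A vertex becomes lonely only by being painted while fresh, and it stops being lonely for good when a neighbor is painted.

\begin{prop}
\label{rule}
An uncolored vertex can be painted if and only if some color is missing from its lonely neighbors. A fresh vertex can be painted with any color.
\end{prop}

\begin{proof}
Let $v$ be uncolored. It cannot take the color of a lonely neighbor, since that neighbor would then see only its own color. If $v$ has lonely neighbors, any color missing from them is legal, because it gives both $v$ and these neighbors a neighbor of another color. If $v$ has painted neighbors but none is lonely, we can use any color that differs from one of them. The case of a fresh vertex is immediate.
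\end{proof}

\begin{corollary}
\label{lock}
Let $k=2$. If two twins are lonely and have different colors, then none of their neighbors is ever painted, and deleting these neighbors does not change the game.
\end{corollary}

\begin{proof}
The twins stay lonely until a neighbor is painted, and no neighbor can be painted while they are lonely. Vertices that stay uncolored have no effect on the constraint.
\end{proof}

Without lonely vertices, the game on a connected graph is decided by parity once it has begun.

\begin{prop}
\label{calm}
A position on a connected graph with at least one painted vertex, no lonely vertex and $m$ uncolored vertices has value $m \bmod 2$.
\end{prop}

\begin{proof}
We use induction on $m$, the case $m=0$ being clear. If $m>0$, some uncolored vertex is not fresh, by connectivity. Any such vertex can be painted, and this gives value $(m-1)\bmod 2$. If instead a fresh vertex is painted, it is the only lonely vertex, and painting one of its neighbors next gives value $m\bmod 2$. Hence no option has value $m\bmod 2$, and the result follows.
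\end{proof}

\begin{theorem}
\label{parity}
The starting position of \textsc{Weak $k$-coloring} on a connected graph $G$ of order $n$ has value $0$ if $n$ is even, and value $0$ or $1$ if $n$ is odd. For odd $n$, the value is $1$ in each of the following cases:
\begin{itemize}
\item[(a)] $k\geq 3$;
\item[(b)] there is a vertex $u$ such that every other vertex has a neighbor outside $N(u)$;
\item[(c)] every vertex has a twin.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $n\geq 2$. Any first move can be answered by painting a neighbor, which gives value $n\bmod 2$ by Proposition \ref{calm}. So no option has value $n \bmod 2$, which proves the first assertion.

For odd $n$, we show by induction on $n$ that the first player wins. He begins on a vertex $u$: any vertex in case (a), the given vertex in case (b), and a vertex of even degree in case (c). The last exists because $n$ is odd. Until Proposition \ref{calm} or the argument below decides the game, he maintains the following property after each of his moves:

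\smallskip
$(P1)$: $u$ is the only lonely vertex, and the number of uncolored vertices is even.
\smallskip

Suppose the second player paints a vertex $w$ that is not fresh. If $u$ is no longer lonely, the position has value $1$. Otherwise, the first player paints a neighbor of $u$ and leaves value $0$.

Suppose that $w$ is fresh. If some neighbor of $w$ can now be painted, the first player paints it. This either restores $(P1)$ or leaves no lonely vertex and value $0$. If no neighbor of $w$ can be painted, then $k=2$, the colors of $u$ and $w$ differ, and $N(w)\subseteq N(u)$. We are therefore in case (c). If $w$ is not a twin of $u$, then $u$ has a fresh twin, which the first player paints with the color of $w$. Either way, Corollary \ref{lock} lets us delete $N(u)$, and all lonely vertices become isolated.

Each remaining component is a single vertex, or satisfies Proposition \ref{calm}, or is a smaller uncolored graph in which every vertex has a twin. Thus the value is the parity of the number of uncolored vertices that remain. As $|N(u)|$ is even, this number is odd if it is the first player's turn, and even otherwise. In both cases he wins.
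\end{proof}

\begin{corollary}
\label{families}
For $k\geq3$, every starting position of order $n$ has value $n\bmod 2$. The same holds for $k=2$ on graphs without twins, on vertex-transitive graphs, and on graphs of radius one.
\end{corollary}

\begin{proof}
We apply Theorem \ref{parity} to each component. If there are no twins, a vertex of minimum degree satisfies (b). A vertex adjacent to all others also satisfies (b). In a vertex-transitive graph, either no vertex has a twin or every vertex has one.
\end{proof}

This includes the outcomes of paths and cycles found in \cite{BBD}.

\section{Weak 2-colorings of Uncolored Graphs}
\label{hardSection}

In this section $k=2$. We prove Theorem \ref{main} by a reduction from \textsc{Node-Kayles}.

\begin{definition}
Given a graph $\Gamma$ and an integer $t\geq 0$, the graph $W(\Gamma,t)$ consists of the following parts (see Figure \ref{reductionFigure}).
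\begin{itemize}
\item For each vertex $v$ of $\Gamma$, there is a \emph{module} $M_v$, which is a copy of $K_{3,3}$. If $uv$ is an edge of $\Gamma$, all of $M_u$ is joined to all of $M_v$.
\item For each vertex $v$ of $\Gamma$, there is a \emph{link} $L_v$, which is a copy of $K_2$ with both vertices joined to all of $M_v$. There are $t$ further links, joined to no module.
\item There are two \emph{stars}, one with center $b$ and three leaves, the other with center $c$ and four leaves. The center $c$ is joined to $b$ and to both vertices of every link.
\end{itemize}
\end{definition}

\begin{figure}[!ht]
\centering
\begin{tikzpicture}[box/.style={draw,rounded corners,minimum size=7mm},
ctr/.style={draw,circle,minimum size=6mm,inner sep=0pt},
lf/.style={draw,circle,inner sep=1.6pt}]
\node[box] (Mu) at (0,0.7) {$M_u$};
\node[box] (Mv) at (0,-0.7) {$M_v$};
\node[box] (Lu) at (2,0.7) {$L_u$};
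\node[box] (Lv) at (2,-0.7) {$L_v$};
\node[ctr] (c) at (4,0) {$c$};
\node[ctr] (b) at (6,0) {$b$};
\draw[line width=1.6pt] (Mu)--(Mv) (Mu)--(Lu) (Mv)--(Lv) (Lu)--(c) (Lv)--(c);
\draw (c)--(b);
\foreach \x in {3.4,3.8,4.2,4.6} {\node[lf] (l) at (\x,-1) {}; \draw (c)--(l);}
\foreach \x in {5.6,6,6.4} {\node[lf] (l) at (\x,-1) {}; \draw (b)--(l);}
\end{tikzpicture}
\caption{The graph $W(\Gamma,0)$ when $\Gamma$ is a single edge $uv$. Thick lines stand for complete joins.}
\label{reductionFigure}
\end{figure}

The graph $W(\Gamma,t)$ is connected, has radius two, and has odd order $8|V(\Gamma)|+2t+9$. Theorem \ref{main} is therefore a consequence of the next statement.

\begin{theorem}
\label{reduction}
The starting position of \textsc{Weak 2-coloring} on $W(\Gamma,t)$ is in $\N$ if and only if \textsc{Node-Kayles} on $\Gamma$ is in $\N$.
\end{theorem}

The idea is as follows. The two stars form a graph of odd order on which the second player wins, and they stand for the end of the \textsc{Node-Kayles} game. A move on $v$ is simulated by painting two twins of $M_v$ with different colors. This deletes the neighboring modules and leaves one spare move, on the third twin, so the simulated move takes three turns. Nothing forces the players to follow this pattern, and most of the proof deals with their other moves.

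\begin{definition}
The \emph{classes} of $W(\Gamma,t)$ are the two sides of each module and the set of leaves of each star. The remaining vertices, namely $b$, $c$ and the link vertices, are \emph{hubs}. Each hub $h$ lies in $N[c]$ and is adjacent to exactly one center, which we denote by $p(h)$.

A class is \emph{locked} if it has lonely vertices of both colors. It is \emph{armed} if it is not locked and some, but not all, of its vertices are lonely. The neighbors of a locked class are \emph{dead}. In any position, we write $a$ for the number of armed classes, and $m$ for the number of uncolored vertices that are not dead.
\end{definition}

The vertices of a class are twins. So if one of them is lonely, each of the others is lonely or fresh. In particular, an armed class can be locked in one move. We distinguish three types of moves:
\begin{itemize}
\item An \emph{opening} paints a fresh hub, or a fresh vertex of a class with no painted vertex.
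\item A \emph{locking} move turns an armed class into a locked class.
\item Every other move is \emph{plain}. A plain move creates no lonely hub and no armed class.
\end{itemize}
We also assign \emph{keys} to each vertex. The keys of a module vertex are the vertices on the other side of its module. The key of a link vertex is the other vertex of its link. The keys of a center are its leaves, and the key of a leaf is its center.

\begin{prop}
\label{tools}
The following hold in any position on $W(\Gamma,t)$.
\begin{itemize}
\item[(a)] A locking move decreases $a$ by one and $m$ by an even number. Every other move decreases $m$ by one.
\item[(b)] Let $x$ be a lonely vertex that is not in a locked class. If $x$ is a leaf, assume that each lonely hub adjacent to its center has the color of $x$. Then a key of $x$ can be painted, and this move is plain. The vertices that stop being lonely are $x$, the lonely vertices of its class if it has one, and, if $x$ is a leaf, the hubs just mentioned.
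\end{itemize}
\end{prop}

\begin{proof}
(a) Only locking moves create dead vertices. We must show that each creates an odd number of them, since it also paints one vertex. Locking a class of leaves kills only their center, which is adjacent to no other class and so was not dead. Now consider locking a side of $M_v$. The outside neighbors of $M_v$ are uncolored, so the three vertices of the other side were not dead, and now they die. The other neighbors form $L_v$ and some uncolored modules. Each of these has even order, and was either entirely dead or had no dead vertex.

(b) If $x$ is not a leaf, each neighbor of its key is equal to $x$, in the class of $x$, or adjacent to $x$ and hence uncolored. If $x$ is a leaf, each neighbor of its key is in the class of $x$ or is a hub. In both cases the lonely neighbors of the key are the listed vertices. They all have the color of $x$, so Proposition \ref{rule} applies.
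\end{proof}

A player who disposes of an armed class can thus choose the parity of $m$, by locking the class or by painting a key. This is also the choice offered by a Nim heap of size two, and such heaps cancel in pairs. We now describe positions in which armed classes cancel in the same way.

\begin{definition}
A position on $W(\Gamma,t)$ is \emph{settled} if it satisfies both of the following.
\begin{itemize}
\item[$(S1)$] For every lonely hub $h$, the center $p(h)$ has a lonely leaf of the same color as $h$.
\item[$(S2)$] Some vertex of $N[c]$ is painted, or some module has a painted vertex but no armed or locked side.
\end{itemize}
\end{definition}

\begin{prop}
\label{endgame}
A settled position is in $\PP$ if and only if $a$ and $m$ are both even.
\end{prop}

\begin{proof}
Every move preserves $(S2)$, because a module of the kind described there has no fresh vertex. Every move other than an opening preserves $(S1)$. Indeed, it creates no lonely hub, and a leaf of $p(h)$ stops being lonely only when $p(h)$ is painted, at which point $h$ stops being lonely too. Note also that under $(S1)$, Proposition \ref{tools}(b) applies to every lonely vertex outside the locked classes.

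Call a settled position \emph{balanced} if $a$ and $m$ are even. By induction on the number of uncolored vertices, it suffices to prove two claims.

\smallskip
\emph{Claim 1. Every move from a balanced position either gives a settled position that is not balanced, or has a reply giving a balanced position.}

A locking move makes $a$ odd, and a plain move makes $m$ odd. An opening on a vertex $x$ is answered by painting a key of $x$. If $x$ is a leaf, its class had no painted vertex, so by $(S1)$ no lonely hub is adjacent to its center. Hence the reply is legal, and it restores the previous set of lonely vertices. Then $(S1)$ holds, $a$ is unchanged, and $m$ has decreased by two.

\smallskip
\emph{Claim 2. A settled position that is not balanced has a balanced option.}

If $a$ is odd, choose an armed class. Lock it if $m$ is even, and paint a key of one of its lonely vertices if $m$ is odd.

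If $a$ is even and $m$ is odd, any plain move that leaves $a$ unchanged will do. Suppose there is no such move. Then:
\begin{itemize}
\item[(i)] Every lonely vertex is in an armed or locked class, since otherwise we could paint one of its keys.
\item[(ii)] Locked classes have no uncolored vertex and armed classes have exactly one, since otherwise we could paint a vertex of the class with a color already present in it.
\item[(iii)] Every uncolored vertex that is neither dead nor fresh is adjacent to an armed class, since otherwise it has no lonely neighbor by (i), and we could paint it.
\end{itemize}

We count the contribution to $m$ of each module, link and star. By (ii), a module with an armed side contributes $1+3$, a star with armed leaves contributes $1+1$, and a part containing a locked class contributes $0$.

By (i), the other parts have no lonely vertex. Consider one of them that has a painted vertex. If it is a star, its center is painted, so all its leaves are painted by (iii). If it is a module or a link, none of its vertices is fresh. Its outside neighbors are adjacent to the painted vertex, so none of them is lonely, and (iii) again shows that the part contributes $0$.

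Finally, an uncolored module or link contributes $0$, $2$ or $6$, and the star of $b$ contributes $4$ if it is uncolored. All the contributions so far are even. Since $m$ is odd, the star of $c$ must be uncolored.

So $c$ is uncolored, is not dead, and is adjacent to no armed class. By (iii) it is fresh, and thus $N[c]$ is uncolored. By $(S2)$, some module $M_v$ has a painted vertex but no armed or locked side. The vertices of $L_v\subseteq N[c]$ are then uncolored, neither dead nor fresh, and adjacent to no armed class. This contradicts (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{reduction}]
We use induction on the order of $\Gamma$, for all $t$ at once. Corollary \ref{lock} gives the following fact.

\smallskip
$(F)$: Suppose that all painted vertices lie in locked sides of modules, and let $I$ be the set of $v$ such that $M_v$ has a locked side. Deleting the dead vertices isolates the vertices of these sides, and the rest of the graph is an uncolored copy of $W(\Gamma-N[I],t')$, where $t'=t+|N[I]\setminus I|$.
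\smallskip

\emph{Assume first that $\Gamma$ is in $\PP$.} This includes the empty graph. We give a winning reply to every first move.

\begin{itemize}
\item \emph{The first move is in a module $M_v$.} The second player locks that side. By $(F)$, the position is the sum of one uncolored vertex and $W(\Gamma-N[v],t')$. The latter is in $\N$ by induction, so it has value $1$ by Theorem \ref{parity}. The sum has value $1\oplus1=0$.

\item \emph{The first move is on a leaf of $c$.} The second player locks these leaves. The position is settled, with $a=0$ and $m$ even, so it is in $\PP$.

\item \emph{The first move is on a leaf of $b$.} The second player locks these leaves. The position is the sum of one uncolored vertex and the graph obtained by removing the star of $b$. That graph is uncolored, connected and of odd order. It satisfies Theorem \ref{parity}(b) with $u=c$, because each other vertex is adjacent to $c$ or to a module vertex, and these lie outside $N(c)$. Again the value is $1\oplus1=0$.

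\item \emph{The first move is on a hub $h$.} The second player paints a leaf $\ell$ of $p(h)$ with the other color. Now $m$ is odd, and $p(h)$ cannot be painted. As long as the first player makes openings, the second player answers each with a key. Since $h$ is not adjacent to the center other than $p(h)$, Proposition \ref{tools}(b) shows that this is legal and keeps $\{h,\ell\}$ as the set of lonely vertices. It also keeps $m$ odd.

Suppose the first player eventually makes a move of another type. If it is locking, it locks the class of $\ell$. The position is then settled with $m$ odd, so the second player wins. If it is plain, then $m$ becomes even and $p(h)$ is still uncolored. At most two leaves of $p(h)$ are painted, so they still form an armed class, which is the only one. The second player locks it, and reaches a settled position with $a=0$ and $m$ even.
\end{itemize}

\emph{Assume now that $\Gamma$ is in $\N$.} In any position, let $I$ be the set of $v$ such that $M_v$ has a painted vertex. Until he obtains a position already known to be winning, the first player maintains the following property after each of his moves:

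\smallskip
$(P2)$: All painted vertices lie in armed or locked sides of modules, $a$ is odd, $m$ is even, and \textsc{Node-Kayles} on $\Gamma-N[I]$ is in $\PP$.
\smallskip

He establishes $(P2)$ by painting a vertex of $M_v$, where $v$ is a winning move in $\Gamma$. We consider each move of the second player from a position satisfying $(P2)$.

\begin{itemize}
\item \emph{An opening in a module $M_u$.} Then $u\notin N[I]$, because in the modules indexed by $N[I]$, fresh vertices occur only in sides that already have a painted vertex. So $u$ is a move in $\Gamma-N[I]$, and it has a winning reply $w$. The vertices of $M_w$ are fresh, and the first player paints one. Over the two moves, $a$ increases by two and $m$ decreases by two, so $(P2)$ holds.

\item \emph{An opening on a hub or a leaf.} If a hub $h$ was painted, the first player paints a leaf of $p(h)$ with the same color. If a leaf of one center was painted, he paints the other center with the same color. In both cases his vertex is fresh, since only module vertices were painted earlier. There is now exactly one lonely hub, and the position is settled. Over the two moves, $a$ increases by one and $m$ decreases by two, so the position is in $\PP$.

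\item \emph{A locking move.} Now $a$ and $m$ are even. If $a>0$, the first player locks another armed side, which restores $(P2)$. If $a=0$, then by $(F)$ the position is the sum of some isolated vertices and $W(\Gamma-N[I],t')$. As $I$ is nonempty, the latter is in $\PP$ by induction. Its order is odd and $m$ is even, so an odd number of the isolated vertices are uncolored. The sum has value $1$, and the first player wins.

\item \emph{A plain move.} Now $m$ is odd and no hub is lonely. If $a$ has changed, some side has stopped being armed without being locked, and its module satisfies $(S2)$. The position is then settled and in $\N$. If $a$ has not changed, the first player paints a key of a lonely vertex in an armed side. That module then satisfies $(S2)$, and $a$ and $m$ are both even, so the position is settled and in $\PP$.
\end{itemize}

The first player always has a reply or a winning position, so he wins.
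\end{proof}

\begin{open}
Taking $\Gamma$ empty and $t=0$ gives a tree of order nine on which the second player wins, so parity does not decide the game on trees. Can the starting positions on trees be solved in polynomial time? Does Theorem \ref{main} hold for bipartite graphs, or for graphs of bounded degree?
\end{open}

\section{Weak Colorings of Partially Colored Graphs}
\label{partialSection}

With three or more colors, the strategy of Theorem \ref{parity} works because lonely vertices never accumulate. If many are present from the outset, the game is hard again.

\begin{prop}
\label{partial}
For every fixed $k\geq2$, determining whether a partially colored position of \textsc{Weak $k$-coloring} is in $\N$ is \cclass{PSPACE}-complete, even on bipartite graphs.
\end{prop}

\begin{proof}
We reduce from \textsc{Pos CNF} with variables $x_1,\ldots,x_r$. Choose $s\in\{2r,2r+1\}$ so that $r+s$ is odd. The painted vertices are $y_1,\ldots,y_k$, where $y_i$ has color $i$, and the vertices of disjoint sets $F_1,\ldots,F_s$. For odd $j$, the set $F_j$ is one vertex of color $1$. For even $j$, it has one vertex of each color $2,\ldots,k$. Let $F_{s+1}=\emptyset$. The uncolored vertices are the variables and:
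\begin{itemize}
\item for $1\leq j\leq s$, a vertex $g_j$ adjacent to $F_j\cup F_{j+1}$;
\item for each clause $C$, a vertex $z_C$ adjacent to $F_1$, to $y_2,\ldots,y_k$ and to the variables of $C$;
\item for $1\leq i\leq r$, a vertex $q_i$ adjacent to $x_i$ and to $y_1,\ldots,y_k$;
\item one or two \emph{extra} vertices adjacent to $y_1,\ldots,y_k$.
\end{itemize}
Let $Z$ be the set of vertices of the last three kinds, and choose the number of extra vertices so that $|Z|$ is odd. The graph is bipartite, with $Z\cup\{g_1,\ldots,g_s\}$ as one side, and every painted vertex is lonely.

By Proposition \ref{rule}, the vertices $g_s,\ldots,g_1$ can be painted in this order and in no other, and no vertex of $Z$ can be painted before $g_1$. A variable never has a lonely neighbor. Hence every complete game paints all the variables and all the $g_j$.

Suppose that all variables are painted before any vertex of $Z$. If each clause has a variable of color $1$, then each vertex of $Z$ sees all $k$ colors among the variables and the $y_i$. These stay lonely while $Z$ is uncolored, so $Z$ is never painted. The game lasts $r+s$ moves, and the first player wins.

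If instead some clause $C$ has no variable of color $1$, consider the final position. As $g_1$ is painted, so is $z_C$. Hence $y_2,\ldots,y_k$ are not lonely, so the extra vertices are painted. Then $y_1$ is not lonely, so every $q_i$ is painted. No lonely vertex remains, and all of $Z$ is painted. The game lasts $r+s+|Z|$ moves, and the second player wins.

The winner of \textsc{Pos CNF} now follows his strategy for that game, using color $1$ if he is the first player and color $2$ otherwise. When his opponent does anything other than paint an unchosen variable, he treats an arbitrary unchosen variable as the opponent's choice. Once all variables are chosen, he paints any that are still uncolored. All variables are thus painted within $2r\leq s$ moves, before any vertex of $Z$. His own variables meet every clause if he is the first player, and contain a whole clause if he is the second. In both cases he wins the coloring game.
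\end{proof}

\section{Distance Colorings}
\label{distanceSection}

\begin{definition}
In \textsc{$d$-distance 2-coloring}, the players alternately paint uncolored vertices Red or Blue, and two vertices at distance at most $d$ may not share a color. A player who has no move loses.
\end{definition}

For $d=2$, the game is solved in \cite{BBD} on even paths and even cycles by means of an involution without fixed points, and the odd cases are left open. The same strategy works with an automorphism of any order, provided that it does not move vertices too far.

\begin{prop}
\label{shift}
Let $d\geq1$, and let $\varphi$ be an automorphism of $G$ without fixed points. Suppose that for each vertex $v$, either $\varphi(v)$ is within distance $d$ of $v$, or $\varphi^2(v)=v$. Then the starting position of \textsc{$d$-distance 2-coloring} on $G$ is in $\PP$.
\end{prop}

\begin{proof}
The second player keeps the Blue set equal to the image under $\varphi$ of the Red set. If $v$ is painted Red, he paints $\varphi(v)$ Blue. No vertex within distance $d$ of $v$ was Red before, so no vertex within distance $d$ of $\varphi(v)$, including $\varphi(v)$ itself, is Blue. It remains to check that $\varphi(v)$ is not Red. In the first case, this would have made the move on $v$ illegal. In the second, $v=\varphi^2(v)$ would already have been Blue. Symmetrically, a Blue move on $v$ is answered by a Red move on $\varphi^{-1}(v)$, as $\varphi^{-1}$ satisfies the same hypothesis.
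\end{proof}

\begin{corollary}
For every $d\geq1$, the starting position of \textsc{$d$-distance 2-coloring} is in $\PP$ on every cycle, and more generally on every Cayley graph of a finite abelian group with at least one edge.
\end{corollary}

\begin{proof}
Apply Proposition \ref{shift} to $\varphi(v)=v+g$, where $g$ is a neighbor of $0$.
\end{proof}

\begin{open}
Every automorphism of a path of odd order fixes its middle vertex, so this argument does not apply to these paths. We leave \textsc{2-distance 2-coloring} on them open.
\end{open}

\section{Conclusions}

We have determined the complexity of \textsc{Weak $k$-coloring} for each $k\geq2$. Starting positions are \cclass{PSPACE}-complete for $k=2$ (Theorem \ref{main}) and are decided by the parity of the order for $k\geq3$ (Corollary \ref{families}). Partially colored positions are \cclass{PSPACE}-complete for every fixed $k\geq2$ (Proposition \ref{partial}).

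Concerning the Grundy function, every starting position has value $0$ or $1$. With two colors, the value is the parity of the order on connected graphs of even order, graphs without twins, vertex-transitive graphs and graphs of radius one. For \textsc{$d$-distance 2-coloring}, the starting positions on cycles are now solved for all lengths and all $d$.

\end{document}
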